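# Risk-Averse Dual Control with Concave Sensor Precision via Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose sensor noise depends on its state can improve its future measurements by moving. Its optimal policy solves a dual control problem, which is non-convex in general. Belief space planners replace this problem by a model with Gaussian beliefs and maximum likelihood observations. In this paper, we drop both approximations for linear systems whose measurement precision is matrix-concave on the reachable states. We prove that, after a change of variables, the entropic risk of a convex cost is convex over all nonlinear, history-dependent policies in two regimes. In the first, the risk aversion is arbitrary and the cost includes a sensor-entropy penalty of weight at least one. In the second, there is a quadratic input cost and no penalty, and the risk aversion exceeds a threshold that is independent of the noise level. For bounded disturbances, we reduce the problem to polynomially many convex control problems without dual effect. We also show that the weight one is a sharp computational threshold. With finitely many disturbance scenarios, a fixed number of measurements, and data of bounded magnitude, every weight of at least one admits a fully polynomial additive approximation scheme, and every smaller weight is NP-hard.

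## I. Introduction

Many robot tasks require acting in order to perceive. For example, *a vehicle that must enter a narrow dock may first approach a beacon, and then decide from its readings how long to stay there*. The inputs of such a robot affect both its state and what it can learn about that state. This is the *dual effect* [1], [2]. With state-dependent sensor noise, the Bayesian belief is non-Gaussian even for a linear system, and dynamic programming runs over a space of probability distributions.

Belief space planning simplifies this problem. It approximates the belief by a Gaussian, evaluates the noise at the mean, and often assumes maximum likelihood observations (MLO) [3], [4], [5]. Recently, Han, Verhagen, Liang, and Tumova [6], building on [7], solved the simplified problem globally for tasks in Signal Temporal Logic (STL). They showed that its belief dynamics have a lossless convex relaxation when the measurement information is concave in the mean. Their guarantees concern one trajectory of the Gaussian model. They leave open whether convexity comes from the approximations or is a property of the control problem itself.

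Two earlier routes give exact convexity over feedback policies. The first removes the effect of past inputs from the measurements and uses the resulting *purified outputs* [8], [9], [10]. It requires their law to be independent of the policy, which excludes the dual effect. The second, due to Dvijotham, Fazel, and Todorov [11], is closest to our work. They move the policy into the noise density and show that an exponential cost then has a log-convex integrand. Their result allows nonlinear systems. However, it needs Gaussian noise on every actuator, and the product of risk aversion and input weight must dominate the inverse covariance of that noise. This threshold diverges as the actuators become accurate.

Our key finding is that concave precision makes the exact problem convex, up to one explicit term. We use purified outputs although their law depends on the policy, and we integrate against a fixed reference measure, as in [12]. The policy then enters the log-likelihood through a quadratic form in the noise and through a normalizing constant. Concavity of the precision makes the first part convex, however accurate the sensor is. The second part is the entropy of the sensor noise, whose curvature does not depend on the noise level.

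We make three contributions. First, we prove that the entropic risk of a convex cost is convex over all policies when this entropy is offset by a penalty or by the input cost (Theorem 1). This covers conjunctive STL tasks. With the penalty and finitely many scenarios, general formulas and piecewise concave sensors give a mixed-integer convex program (MICP), of size exponential in the number of measurements (Theorem 2). Second, in the convex case with bounded disturbances, we prove a separation theorem that reduces dual control to convex control without dual effect (Theorem 3). Third, we show that the penalty weight is sharp for computation, and that minimizing the expected cost, the Conditional Value-at-Risk, or the violation probability is NP-hard for the same sensors (Theorem 4).

## II. Preliminaries

### A. System and Policies

We consider the system

$$
x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad y_t=H_tx_t+\nu_t,\qquad \nu_t=J_t(x_t)^{-1/2}\epsilon_t, \tag{1}
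$$

with inputs at $t=0,\dots,T-1$ and measurements at $t=1,\dots,T-1$. The disturbance $w=(x_0,\omega_0,\dots,\omega_{T-1})$ has an arbitrary law $P$. The vectors $\epsilon_t$ are standard Gaussian, independent of each other and of $w$. The *precision* $J_t(x)\succ0$ is a Borel function, evaluated at the true state. The dimension of $y_t$ may depend on $t$ and may be zero. We write $N\ge1$ for the total number of scalar measurements.

By linearity, the state splits into a free and a forced response,

$$
x_t(w,u)=\tilde x_t(w)+\mu_t(u),
$$

where $\mu_t$ is linear in $u_0,\dots,u_{t-1}$. We denote the linear map $u\mapsto(\mu_1,\dots,\mu_{T-1})$ by $G$.

The input trajectory must lie in a nonempty compact convex set $\mathcal U$. A *policy* is a sequence of Borel maps $u_t=\pi_t(y_1,\dots,y_t)$ such that $u\in\mathcal U$ almost surely.

### B. Temporal Logic and Risk

We use time-bounded STL formulas $\varphi$ in positive normal form [13], with predicates $h^p(x_t,u_t)\ge0$ for real-valued concave functions $h^p$. The robustness $\rho^\varphi(x,u)$ is a nested minimum and maximum of predicate values, and $\varphi$ is satisfied when $\rho^\varphi\ge0$. On bounded sets, the constraint $\rho^\varphi\ge\eta$ has a standard mixed-integer convex encoding [13]. We call $\varphi$ *conjunctive* if it uses only "and" and "always". In this case $\rho^\varphi$ is concave.

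As in [14], we measure the risk of the realized robustness.

**Definition 1 (Entropic risk).** For a risk aversion $\theta>0$, the entropic risk of a random cost $C$ is $\theta^{-1}\log\mathbb E\,e^{\theta C}$.

## III. Problem Formulation

We first describe the sensors and then state the policy optimization problem.

### A. Sensor Model

Let $X_t$ be a convex set containing $x_t(w,u)$ for all $w\in\operatorname{supp}P$ and $u\in\mathcal U$. Throughout, $J_t$ is continuous on $X_t$.

**Assumption 1.** Each $J_t$ is matrix-concave on $X_t$, that is, $x\mapsto v^\top J_t(x)v$ is concave for every $v$.

When $H_t$ has full row rank, this is equivalent to concavity of the information $H_t^\top J_tH_t$, the condition used in [6].

**Remark 1.** A positive concave function is constant on every line contained in its domain. Hence Gaussian disturbances must be truncated in the directions along which $J_t$ varies. To keep the robot in a convex workspace on which the sensor model is valid, we can add the corresponding constraints for all $w\in\operatorname{supp}P$ to $\mathcal U$.

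Up to an additive constant, the entropy of the sensor noise at $x$ is

$$
a_t(x)=-\tfrac12\log\det\big(J_t(x)/2\pi\big).
$$

This quantity is called ambiguity in active inference; see, e.g., [15].

### B. Policy Optimization

Let $c(x,u)$ be a continuous cost. Our main example is the objective $c=\alpha\|u\|^2-\rho^\varphi(x,u)$ with $\alpha\ge0$.

**Problem 1.** Given $\theta>0$ and a weight $\beta\ge0$, minimize over all policies

$$
R=\frac1\theta\log\mathbb E\,e^{\theta C},\qquad C=c(x,u)+\frac\beta\theta\sum_t a_t(x_t). \tag{2}
$$

We denote the infimum by $R^\star$. The expectation is taken under the true closed loop (1). Randomized policies do not help, since we can condition on their random seed. For the STL cost and $\beta=0$, Markov's inequality gives the guarantee $\Pr[\rho^\varphi<0]\le e^{\theta R}$.

**Definition 2 (Convex regime).** Problem 1 is in the *convex regime* if Assumption 1 and one of the following conditions hold.

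- **(A)** The cost $c$ is convex and $\beta\ge1$.
- **(B)** We have $\beta=0$, and there are $\alpha,L\ge0$ such that $c-\alpha\|u\|^2$ is convex, each $a_t(x)-\frac L2\|x\|^2$ is concave on $X_t$, and $2\theta\alpha\ge L\|G\|^2$.

For example, if $J_t(x)=m(x)I_{n_y}$ with $m$ affine, we can take $L=\frac{n_y}{2}\sup\|\nabla m\|^2/m^2$.

**Remark 2.** Multiplying $J_t$ by a constant only shifts $a_t$. Thus the threshold in (B) is independent of the sensor noise level, and it depends on $P$ only through $X_t$. When (B) fails, we can use $\beta=1$. Entropic risk is monotone and commutes with adding constants. An optimal policy for $\beta=1$ is therefore within

$$
\frac1\theta\sum_t\Big(\sup_{X_t}a_t-\inf_{X_t}a_t\Big) \tag{3}
$$

of optimal for $\beta=0$. This bound is also independent of the sensor noise level, but it can be large when $\theta$ is small or there are many measurements.

When $P$ has compact support, we fix constants $j>0$, $\kappa\ge1$, $r_0$, and $D>0$ such that, on $\operatorname{supp}P\times\mathcal U$,

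$$
jI\preceq J_t(x_t)\preceq\kappa jI,\qquad \|H_t\tilde x_t\|_\infty\le r_0,\qquad \theta(\max C-\min C)\le D. \tag{4}
$$

## IV. Convex Reformulation

### A. Reformulation of the Closed Loop

We define the purified output $z_t=y_t-H_t\mu_t(u)$ and call $\xi=(w,z)$, with $z\in\mathbb R^N$, an *outcome*. An outcome determines the measurement errors $\nu_t(\xi)=z_t-H_t\tilde x_t(w)$ without reference to the inputs. With $x_t=x_t(w,u)$, let

$$
F(\xi,u)=\theta c(x,u)+(\beta-1)\sum_t a_t(x_t)-\frac12\sum_t\nu_t(\xi)^\top J_t(x_t)\,\nu_t(\xi). \tag{5}
$$

Let $\mathcal Q$ be the set of Borel maps $q=(q_0,\dots,q_{T-1})$ such that $q_t$ depends only on $z_1,\dots,z_t$ and $q(z)\in\mathcal U$ for almost every $z$. This set is convex.

**Lemma 1.** *The relation $u=q(z)$ is a bijection between policies and $\mathcal Q$, and*

$$
e^{\theta R(q)}=Z(q):=\int e^{F(\xi,q(z))}\,dz\,P(dw). \tag{6}
$$

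*Proof.* The vector $\mu_t$ depends only on inputs applied before time $t$. By induction on $t$, for any fixed causal rule, each of $y_{1:t}$ and $z_{1:t}$ is a Borel function of the other. Hence causal rules in $y$ and in $z$ correspond bijectively.

Given $w$ and $z_{1:t-1}$, the state $x_t$ is determined, and $z_t$ is Gaussian with mean $H_t\tilde x_t(w)$ and precision $J_t(x_t)$. By the chain rule, $\xi$ has the density

$$
\prod_t\exp\Big(-\tfrac12\nu_t^\top J_t(x_t)\nu_t-a_t(x_t)\Big)
$$

with respect to $P(dw)\,dz$. This density is positive, so $u\in\mathcal U$ almost surely if and only if $q(z)\in\mathcal U$ almost everywhere. Multiplying it by $e^{\theta C}$ gives (6). ∎

We write $\mathbb P_q$ for the closed-loop law of $\xi$. When $P$ has compact support, we also use the *tilted law* $\mathbb Q_q$, with density $e^{F(\xi,q(z))}/Z(q)$. By (4),

$$
\frac{d\mathbb Q_q}{d\mathbb P_q}=\frac{e^{\theta C}}{\mathbb E_{\mathbb P_q}e^{\theta C}}\le e^D. \tag{7}
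$$

### B. Convexity of the Exponent

The dual effect now appears only inside $F$.

**Lemma 2.** *In the convex regime, $F(\xi,\cdot)$ is continuous and convex on $\mathcal U$ for every $w\in\operatorname{supp}P$ and every $z$.*

*Proof.* Continuity follows from that of $c$ and $J_t$. For a fixed outcome, $\nu_t$ is constant and $x_t$ is affine in $u$. The last term of (5) is therefore convex by Assumption 1.

Under (A), the function $a_t$ is convex, because $\log\det$ is concave and increasing in the semidefinite order and $J_t$ is matrix-concave. Thus the first two terms of (5) are convex.

Under (B), these two terms equal

$$
\theta\big(c-\alpha\|u\|^2\big)+\Big(\theta\alpha\|u\|^2-\frac L2\sum_t\|x_t\|^2\Big)+\sum_t\Big(\frac L2\|x_t\|^2-a_t(x_t)\Big).
$$

The outer terms are convex by assumption. The middle term is quadratic with Hessian $2\theta\alpha I-LG^\top G\succeq0$. ∎

**Remark 3.** The worst-case ($H_\infty$) criterion

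$$
\sup_{w,\nu}\Big[c(x,u)-\gamma^2\Big(\|w\|^2+\sum_t\nu_t^\top J_t(x_t)\nu_t\Big)\Big],
$$

with $w\in\operatorname{supp}P$, has no normalizing constant. Fixing $(w,\nu)$ fixes $z$. Under Assumption 1 and for convex $c$, this criterion is therefore convex over $\mathcal U$-valued policies for every $\gamma$, with no penalty or threshold.

### C. A Finite MICP

In this subsection, $P$ has finite support, and we call its atoms *scenarios*. Assumption 1 is not required. For $\delta\in(0,1]$, choose

$$
r\ge r_0+\sqrt{\frac2j\Big(D+\log\frac{4N}\delta\Big)},\qquad \ell\le\frac{\delta}{\kappa jNr}, \tag{8}
$$

with $2r/\ell$ an integer. We divide $[-r,r]^N$ into cubes of side $\ell$ and let $\mathcal Z$ be the set of their centers.

A *grid policy* is a family $\mathbf u=(u^z)_{z\in\mathcal Z}$ in $\mathcal U$ such that $u_t^z$ depends only on $z_{1:t}$. It defines a policy $q_{\mathbf u}\in\mathcal Q$ by rounding each coordinate of $z$ to the nearest grid value. We set

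$$
\widehat Z(\mathbf u)=\ell^N\sum_{w}\sum_{z\in\mathcal Z}P(w)\,e^{F((w,z),u^z)}.
$$

**Lemma 3.** *Every grid policy satisfies $Z(q_{\mathbf u})\le e^{2\delta}\widehat Z(\mathbf u)$. For every $q\in\mathcal Q$, some grid policy satisfies $\widehat Z(\mathbf u)\le e^\delta Z(q)$.*

*Proof.* On $[-r,r]^N$, we have $\|\nu\|_2\le2r\sqrt N$. For fixed $w$ and $u$, moving $z$ to the center of its cube thus changes $F$ by at most

$$
\tfrac12\,\kappa j\cdot\tfrac12\ell\sqrt N\cdot4r\sqrt N\le\delta.
$$

Under any policy, each coordinate of $\nu$ is conditionally a centered Gaussian with variance at most $1/j$. By (7) and (8),

$$
\mathbb Q_q[\|z\|_\infty>r]\le2Ne^De^{-j(r-r_0)^2/2}\le\delta/2.
$$

The part of (6) over $[-r,r]^N$ is therefore at least $(1-\delta/2)Z(q)\ge e^{-\delta}Z(q)$. Applying both estimates to $q_{\mathbf u}$ proves the first claim.

For the second claim, draw $s$ uniformly from $[-\ell/2,\ell/2]^N$ and put $u^z=q(z+s)$. This is almost surely a grid policy, and the first estimate gives $\mathbb E_s\widehat Z(\mathbf u)\le e^\delta Z(q)$. ∎

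Now take $\beta=1$ and $c=\alpha\|u\|^2-\rho^\varphi$ for an arbitrary formula $\varphi$. As in [6], let $J_t$ be *piecewise concave*: it is the maximum, in the semidefinite order, of finitely many continuous matrix-concave functions $J_t^{(k)}$. With $\xi$ ranging over $\operatorname{supp}P\times\mathcal Z$ and $x^\xi=x(w,u^z)$, we obtain

$$
\begin{aligned}
\min_{\mathbf u,\eta,\sigma}\quad&\log\sum_\xi\ell^NP(w)\exp\Big(\theta\alpha\|u^z\|^2-\theta\eta^\xi-\tfrac12\sum_t\sigma_t^\xi\Big)\\
\text{s.t.}\quad&\mathbf u\text{ is a grid policy},\\
&\rho^\varphi(x^\xi,u^z)\ge\eta^\xi,\\
&\sigma_t^\xi\le\nu_t(\xi)^\top J_t^{(k)}(x_t^\xi)\,\nu_t(\xi)\quad\text{for some }k.
\end{aligned} \tag{9}
$$

This is an MICP. Binary variables are needed, for each outcome, only for the disjunctions of $\varphi$ and the choice of piece.

## V. Theoretical Analysis

We first establish convexity and the guarantees of the MICP. We then prove the separation theorem and the computational threshold.

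**Theorem 1 (Convexity).** *In the convex regime, $R:\mathcal Q\to(-\infty,\infty]$ is convex and attains its infimum. In particular, a policy of finite risk is globally optimal if it is locally optimal along every segment in $\mathcal Q$.*

*Proof.* For $q,q'\in\mathcal Q$ and $\lambda\in(0,1)$, Lemmas 1 and 2 and Hölder's inequality give

$$
Z\big((1-\lambda)q+\lambda q'\big)\le\int e^{(1-\lambda)F(\xi,q(z))+\lambda F(\xi,q'(z))}\,dz\,P(dw)\le Z(q)^{1-\lambda}Z(q')^\lambda.
$$

Hence $R$ is convex.

For existence, we may assume $R^\star<\infty$. A minimizing sequence is bounded in $L^2$ of the standard Gaussian measure on $\mathbb R^N$, since $\mathcal U$ is compact. By the Banach–Saks theorem, it has a subsequence whose running averages converge in $L^2$. These averages are minimizing by convexity, and a subsequence of them converges almost everywhere. Taking the limit separately in each component preserves causality, so the limit belongs to $\mathcal Q$. It is optimal by Fatou's lemma and continuity of $F(\xi,\cdot)$. ∎

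**Theorem 2 (Soundness and near-optimality of the MICP).** *Let $P$ have finite support, let $\beta=1$, and let each $J_t$ be piecewise concave. For any STL formula, a feasible point of (9) with objective value $v$ satisfies $\theta R(q_{\mathbf u})\le v+2\delta$. An optimal point satisfies $\theta(R(q_{\mathbf u})-R^\star)\le3\delta$.*

*Proof.* The objective decreases in each $\eta^\xi$ and $\sigma_t^\xi$. Their largest feasible values are $\rho^\varphi(x^\xi,u^z)$ and $\nu_t^\top J_t(x_t^\xi)\nu_t$. For fixed $\mathbf u$, the minimum is thus $\log\widehat Z(\mathbf u)$. Both claims now follow from Lemma 3. ∎

We next give a method that needs no grid. For $q\in\mathcal Q$, define its *neutral problem* as

$$
\min_{q'\in\mathcal Q}\ \mathbb E_{\xi\sim\mathbb Q_q}F(\xi,q'(z)). \tag{10}
$$

Here the law of $(w,\nu)$ is fixed and does not depend on $q'$. In the convex regime, (10) is a risk-neutral convex control problem without dual effect, of the type studied in [9], [10]. The incentive to gather information appears in it as the explicit reward $\frac12\nu_t^\top J_t(x_t)\nu_t$. Let $g(q)\ge0$ be the suboptimality of $q$ in its own neutral problem.

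**Theorem 3 (Separation).** *Consider the convex regime with compactly supported $P$, and let $M=\kappa(3D+2N)$.*

*(a) Every policy satisfies $\theta(R(q)-R^\star)\le g(q)$. A policy is optimal if and only if it solves its own neutral problem.*

*(b) Let $\delta\in(0,1]$ and $\lambda=\delta/(4M^2)$. Starting from any $q^0\in\mathcal Q$, set*

$$
q^{k+1}=(1-\lambda)q^k+\lambda\hat q^k,
$$

*where $\hat q^k$ solves the neutral problem of $q^k$ within $\delta/4$. Then $\theta(R(q^k)-R^\star)\le\delta$ for all $k\ge(4M^2/\delta)\log(4D/\delta)$.*

*Proof.* Fix $q,q'\in\mathcal Q$. We write $\mathbb E$ for expectation under $\mathbb Q_q$ and put $\Delta=F(\xi,q'(z))-F(\xi,q(z))$. By (6) and Jensen's inequality,

$$
\theta\big(R(q')-R(q)\big)=\log\mathbb Ee^\Delta\ge\mathbb E\Delta\ge-g(q).
$$

This proves the inequality in (a).

*(Moment bound)* Let $S=\sum_t\nu_t^\top J_t(x_t)\nu_t$, with the states generated by $q$. The corresponding sum for $q'$ lies in $[0,\kappa S]$. Since $F(\xi,q(z))=\theta C-\sum_ta_t-S/2$, the bounds (4) give

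$$
|\Delta|\le D+\tfrac N2\log\kappa+\tfrac\kappa2S.
$$

Under $\mathbb P_q$, the variable $S=\sum_t\|\epsilon_t\|^2$ is chi-squared with $N$ degrees of freedom. Hence (7) gives $\mathbb Ee^{S/4}\le e^D2^{N/2}$. As $2\kappa/M\le1$, Jensen's inequality gives $\mathbb Ee^{\kappa S/(2M)}\le(e^D2^{N/2})^{2\kappa/M}$. Therefore

$$
M\log\mathbb Ee^{|\Delta|/M}\le D+\tfrac N2\log\kappa+2\kappa D+\kappa N\log2\le M.
$$

*(Descent)* For $0<\lambda\le1/M$, comparing power series gives

$$
e^{\lambda\Delta}\le1+\lambda\Delta+\lambda^2M^2\big(e^{|\Delta|/M}-1\big).
$$

By Lemma 2, the moment bound, and $e-1<2$,

$$
\theta\Big(R\big((1-\lambda)q+\lambda q'\big)-R(q)\Big)\le\log\mathbb Ee^{\lambda\Delta}\le\lambda\,\mathbb E\Delta+2\lambda^2M^2. \tag{11}
$$

If $q$ is optimal, the left side is nonnegative. Letting $\lambda\to0$ shows that $\mathbb E\Delta\ge0$ for every $q'$, so $g(q)=0$. This completes (a).

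For (b), let $d_k=\theta(R(q^k)-R^\star)$, so that $d_0\le D$. With $q=q^k$ and $q'=\hat q^k$, part (a) gives $\mathbb E\Delta\le-d_k+\delta/4$. Then (11) yields $d_{k+1}\le(1-\lambda)d_k+3\lambda\delta/4$. Thus $d_k\le e^{-\lambda k}D+3\delta/4$, which proves the claim. ∎

The iteration is of Frank–Wolfe type [16] and resembles conservative policy iteration [17]. Global guarantees for the latter involve a mismatch coefficient with respect to the state distribution of an optimal policy. No such coefficient appears here, and the number of iterations is polynomial in $N$, $D$, $\kappa$, and $1/\delta$. We do not claim that each neutral problem is easy for long horizons.

The separation theorem also implies that errors in the prior belief matter only to second order.

**Corollary 1.** *Under the conditions of Theorem 3, let $P'$ be a probability law with $dP'/dP=e^f$ and $\sup f-\inf f\le d$. An optimal policy $q^\star$ for $P$ is within $d^2/(8\theta)$ of optimal for $P'$.*

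*Proof.* Let $R'$ be the risk under $P'$. We use the notation of the last proof with $q=q^\star$. For every $q'$,

$$
\theta\big(R'(q')-R(q^\star)\big)=\log\mathbb Ee^{f+\Delta}\ge\mathbb Ef+\mathbb E\Delta\ge\mathbb Ef.
$$

For $q'=q^\star$, the left side equals $\log\mathbb Ee^f$, which is at most $\mathbb Ef+d^2/8$ by Hoeffding's lemma. ∎

Finally, we show that neither the weight one nor the choice of risk measure is an artifact of our parameterization. We use $\mathrm{CVaR}_\tau(Y)=\inf_v\{v+\mathbb E(Y-v)_+/\tau\}$ for $\tau\in(0,1]$, so $\tau=1$ gives the expectation.

**Theorem 4 (Sharp threshold).** *Fix $N$. Consider instances that satisfy Assumption 1, in which the scenarios are listed explicitly, $\mathcal U$ is a rational polytope, $c$ is convex, the bounds (4) are given, and $c$ and $J_t$ can be evaluated in polynomial time. The state and input dimensions are arbitrary.*

*(a) If $\beta\ge1$, or if (B) holds, we can compute $R^\star$ and an optimal policy, both to accuracy $\delta/\theta$ in risk, in time polynomial in the input length, $D$, $\kappa$, $jr_0^2$, and $1/\delta$.*

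*(b) For every $\theta>0$ and $\beta\in[0,1)$, there is $\delta>0$ such that approximating $R^\star$ within $\delta$ is NP-hard. This holds with $T=2$, $N=1$, constant $D$, $\kappa$, and $jr_0^2$, and $c=-\rho^\varphi$ for a conjunction $\varphi$ of linear predicates.*

*(c) On instances as in (b), it is also NP-hard to approximate, within some positive constant, the minimum of $\Pr[\rho^\varphi<0]$. The same holds for $\mathrm{CVaR}_\tau(-\rho^\varphi)$, for each fixed $\tau\in(0,1]$.*

*Proof.* *(Algorithm)* We use the grid (8) with $\delta/4$ in place of $\delta$. It has $O(\kappa jNr^2/\delta)^N$ points, which is polynomial in the stated quantities. The grid policies form a rational polytope. By Lemma 2, $\log\widehat Z$ is convex on this polytope. It can be evaluated in polynomial time, and its range is bounded through (4) and (8). The ellipsoid method, applied to its epigraph over the affine hull of the polytope, minimizes it within $\delta/4$ in polynomial time using only function evaluations [18, Sec. 4.3]. Lemma 3 then gives (a).

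*(Construction)* We reduce from Max-Cut. By the $16/17$ inapproximability bound [19], it is NP-hard to estimate within $1/100$ the largest fraction $\chi$ of edges in a cut.

Given a graph on $n$ vertices, let $\mathcal A$ contain both orientations of each edge. The state is

$$
x=(p,s,b,e)\in\mathbb R^n\times\mathbb R^{\mathcal A}\times\mathbb R\times\mathbb R^{\mathcal A}.
$$

Initially $p=0$ and $e=0$, the vector $s$ is the indicator of a uniformly random arc, and $b=\pm1$ is an independent fair bit. We take $A_t=I$ and no process noise. The first input sets $p\in[0,1]^n$, and the second sets $e\in[-\Gamma,\Gamma]^{\mathcal A}$. Between them, the first coordinate of $p$ is measured with precision

$$
J(x)=\min\Big\{K,\ \min_{d=(i,k)\in\mathcal A}\Big[2+p_i-p_k+K(1-s_d)+\tfrac K2(1+b)\Big]\Big\}.
$$

The constants $K\ge3$ and $\Gamma\ge1$ are chosen below, independently of the graph.

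The function $J$ is concave. It takes values in $[1,K]$ when the entries of $p$ and $s$ lie in $[0,1]$ and $|b|\le1$. If the arc $d=(i,k)$ is drawn, then $J=K$ for $b=1$, and

$$
J=m_d:=2+p_i-p_k\in[1,3]\quad\text{for }b=-1.
$$

Here $z=\nu$, so $r_0=0$.

Let $\varphi$ be the conjunction, at time 2, of the linear predicates

$$
\Gamma-\tfrac12+2\Gamma(1-s_d)\pm(e_d-\Gamma b)\ge0,\qquad d\in\mathcal A.
$$

Since $\Gamma-|e_d-\Gamma b|=be_d\in[-\Gamma,\Gamma]$, the drawn arc $d$ attains the minimum, and $\rho^\varphi=be_d-\frac12$.

For $\gamma\in(0,1)$, define $\Psi_\gamma(p)=|\mathcal A|^{-1}\sum_dm_d^\gamma$. This function is concave, so it attains its minimum at some $p\in\{0,1\}^n$. The two arcs of a cut edge have $m_d=1$ and $m_d=3$. Those of an uncut edge have $m_d=2$. Hence

$$
\min_p\Psi_\gamma(p)=2^\gamma-\Big(2^\gamma-\frac{1+3^\gamma}2\Big)\chi. \tag{12}
$$

The factor in parentheses is positive by strict concavity. It is thus NP-hard to approximate $\min\Psi_\gamma$ within some relative error that depends only on $\gamma$.

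*(Entropic risk)* Put $f_m(z)=(m/2\pi)^{(1-\beta)/2}e^{-mz^2/2}$. For fixed $p$, we can minimize (6) separately in each $e_d(z)$. The result is $e^{\theta/2}|\mathcal A|^{-1}\sum_dW_\Gamma(m_d)$, where

$$
W_\Gamma(m)=\int\min_{|v|\le\Gamma}\tfrac12\big(f_m(z)e^{\theta v}+f_K(z)e^{-\theta v}\big)\,dz.
$$

As $\Gamma\to\infty$, these continuous functions of $m$ decrease to

$$
\int\sqrt{f_mf_K}\,dz=c_K\,m^{(1-\beta)/4}(1+m/K)^{-1/2},
$$

where $c_K>0$ does not depend on $m$. By Dini's theorem, the convergence is uniform on $[1,3]$.

Set $\gamma=(1-\beta)/4$, which is positive because $\beta<1$. For any $\varepsilon>0$, we can choose $K$ and then $\Gamma$ such that $W_\Gamma(m)$ is within a factor $1\pm\varepsilon$ of $c_Km^\gamma$ on $[1,3]$. Then $e^{\theta R^\star}$ is within a factor $1\pm\varepsilon$ of $e^{\theta/2}c_K\min\Psi_\gamma$. For small $\varepsilon$ and $\delta$, (12) gives (b).

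*(Other criteria)* Take $\Gamma=1$, and let $n_m$ be the centered Gaussian density with precision $m$. No value of $e_d$ satisfies $\varphi$ for both values of $b$. For fixed $p$, the least violation probability is therefore

$$
\Pi(p)=\frac1{2|\mathcal A|}\sum_d\int\min(n_{m_d},n_K)\,dz.
$$

With $\varrho=m/K$, the two densities cross where $Kz^2=\log(1/\varrho)/(1-\varrho)$. As $\varrho\to0$, the mass of $n_m$ between the crossings is $(1+o(1))\sqrt{2\varrho\log(1/\varrho)/\pi}$. The mass of $n_K$ outside them is at most $\sqrt\varrho$. Hence, uniformly in the graph and in $p$,

$$
\Pi(p)=(1+o(1))\sqrt{\frac{\log K}{2\pi K}}\;\Psi_{1/2}(p)\qquad(K\to\infty).
$$

For a large constant $K$, (12) proves the claim for the violation probability.

For CVaR, we also take $K$ large enough that $2\Pi(p)\le\tau$. Put $Y=-be_d=-\rho^\varphi-\frac12$. Since $|Y|\le1$, we may restrict the variable $v$ in the definition of CVaR to $[-1,1]$. Values $v\ge0$ give a nonnegative objective.

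For $v=-\sigma$ with $\sigma\in[0,1]$, the inequality $(\sigma+e_d)_++(\sigma-e_d)_+\ge2\sigma$ gives $\mathbb E(Y+\sigma)_+\ge2\sigma\Pi(p)$. Equality holds when $e_d=\pm\sigma$ has the sign of the more likely bit. Minimizing $-\sigma+2\sigma\Pi(p)/\tau$ over $\sigma$ shows that the least value of $\mathrm{CVaR}_\tau(-\rho^\varphi)$ for this $p$ is $-\frac12+2\Pi(p)/\tau$. This proves (c). ∎

The reduction explains the role of the penalty. A robot can learn from the size of its measurement errors, and this source of information creates combinatorial choices. The exponent $\gamma=(1-\beta)/4$, which carries these choices, vanishes exactly at $\beta=1$.

## VI. Examples

We give two examples that can be solved in closed form.

### A. Information Gathering and the Need for Concavity

The first input moves a robot to a position $p$ in a compact convex set. The robot then observes $y=bv+\nu$, where $b=\pm1$ is a hidden fair bit, $v$ is a fixed vector, and $\nu$ has precision $J(p)/\varepsilon^2$. Its second input sets $e\in[-\Gamma,\Gamma]$. We use the convex cost $\alpha\|p\|^2+|e-\Gamma b|-\Gamma$, which equals $\alpha\|p\|^2-be$ for these values of $b$ and $e$.

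We minimize over $e$ for each $y$, as in the proof of Theorem 4. The geometric mean of the two measurement densities integrates to $\exp(-v^\top J(p)v/2\varepsilon^2)$. As $\Gamma\to\infty$, the optimal risk for a given $p$ therefore tends to

$$
\alpha\|p\|^2+\frac\beta\theta\,a(p)-\frac{v^\top J(p)v}{2\theta\varepsilon^2}. \tag{13}
$$

The last term is the dual effect. Since $\varepsilon$ only shifts $a$ by a constant, this term dominates the dependence on $p$ for small $\varepsilon$. Thus the convex regime contains problems with an arbitrarily strong dual effect.

Conversely, let $J$ be any continuous precision that is not matrix-concave. Then $v^\top J(p)v$ violates concavity at three points for some $v$. For any fixed $\alpha$, $\beta$, and $\theta$, the function (13) violates convexity at these points when $\varepsilon$ is small. The same holds for the optimal risk when $\Gamma$ is large and finite. Partial minimization preserves convexity, so this risk has no exact convex formulation that keeps $p$ as a variable.

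### B. Adaptive Sensing

We modify the example by adding a hidden index $i$, uniform on $\{1,\dots,n\}$, with indicator vector $s$. A first sensor measures $s$ with constant precision. The robot then selects $p$ in the probability simplex and measures $bs$ with precision $I+K\operatorname{diag}(p)$. Finally, it selects $e$. We take $\alpha=0$ and $\theta=1$, and compare unpenalized risks.

If $p$ is planned in advance, the risk is at least

$$
\log\Big(\frac1n\sum_ie^{-(1+Kp_i)/2}\Big)\ge-\frac12\Big(1+\frac Kn\Big),
$$

even when the last input is chosen with knowledge of $i$. A policy that moves to the estimated value of $s$ has risk arbitrarily close to $-(1+K)/2$, provided that $\Gamma$ is large and the first sensor is then made accurate enough. By (3), the solution of the convex problem with $\beta=1$ loses at most a further $\frac n2\log(1+K)$. As $K\to\infty$, it therefore improves the risk exponent of every preplanned sensing trajectory by a factor of at least $n-o(1)$.

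## VII. Conclusion

We showed that concave sensor precision yields convexity in the exact dual control problem, with non-Gaussian beliefs and arbitrary feedback. The result applies to the entropic risk of convex costs, once the entropy of the sensor noise is offset by a penalty or by the input cost. For bounded disturbances, it gives an optimality certificate and a reduction to control without dual effect. Smaller penalty weights, and three other common criteria, are NP-hard already with one scalar measurement. Our finite programs grow exponentially with the number of measurements, and efficient methods for long measurement sequences remain open.

## References

[1] A. A. Feldbaum, "Dual control theory I," *Automation and Remote Control*, vol. 21, 1960.

[2] Y. Bar-Shalom and E. Tse, "Dual effect, certainty equivalence, and separation in stochastic control," *IEEE Trans. Automatic Control*, vol. 19, 1974.

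[3] R. Platt, R. Tedrake, L. Kaelbling, and T. Lozano-Pérez, "Belief space planning assuming maximum likelihood observations," in *Robotics: Science and Systems*, 2010.

[4] J. van den Berg, S. Patil, and R. Alterovitz, "Motion planning under uncertainty using iterative local optimization in belief space," *Int. J. Robotics Research*, vol. 31, 2012.

[5] M. Rafieisakhaei, S. Chakravorty, and P. R. Kumar, "Near-optimal belief space planning via T-LQG," arXiv:1705.09415, 2017.

[6] S. Han, J. Verhagen, K. Liang, and J. Tumova, "Belief space planning for risk signal temporal logic via mixed-integer convex programming," arXiv:2610.16696, 2026.

[7] P. Boström-Rost, D. Axehill, and G. Hendeby, "On global optimization for informative path planning," *IEEE Control Systems Letters*, vol. 2, 2018.

[8] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Mathematical Programming*, vol. 107, 2006.

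[9] J. Skaf and S. Boyd, "Nonlinear Q-design for convex stochastic control," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[10] K. J. Kircher and K. M. Zhang, "Convexity and monotonicity in nonlinear optimal control under uncertainty," arXiv:1904.00987, 2019.

[11] K. Dvijotham, M. Fazel, and E. Todorov, "Universal convexification via risk-aversion," arXiv:1406.0554, 2014.

[12] H. S. Witsenhausen, "Equivalent stochastic control problems," *Mathematics of Control, Signals, and Systems*, vol. 1, 1988.

[13] C. Belta and S. Sadraddini, "Formal methods for control synthesis: An optimization perspective," *Annual Review of Control, Robotics, and Autonomous Systems*, vol. 2, 2019.

[14] L. Lindemann, N. Matni, and G. J. Pappas, "STL robustness risk over discrete-time stochastic processes," in *IEEE Conf. Decision and Control*, 2021.

[15] D. Corva, "State-dependent observation noise reintroduces epistemic value in linear-Gaussian active inference," arXiv:2607.20306, 2026.

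[16] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, 1956.

[17] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Int. Conf. Machine Learning*, 2002.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.
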